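\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{Balanced weights for the group fused Lasso: exact recovery of many change-points from an optimal number of profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bleakley and Vert showed that the group fused Lasso, with suitable fixed weights, locates one change-point shared by $p$ profiles of fixed length $n$ as $p\to\infty$. We extend this to any number of change-points and to finite $p$, using weights that are recomputed from the fit. The jump vectors are either orthogonal, as they are whenever each profile jumps once, or independent and Gaussian. Their positions and amplitudes are arbitrary. Thresholding the fitted jumps recovers all change-points with probability $1-\delta$ once $p\ge CH\log(n/\delta)$, where $H$ is an explicit function of the configuration. For Gaussian jumps no larger than the noise and $\delta\le 1/(6n)$, this is optimal up to an absolute constant at every configuration. It can be polynomially smaller than the number of profiles needed by exact least-squares segmentation.
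\end{abstract}

\section{Introduction}

A jump that is invisible in one noisy profile may be located exactly if it occurs at the same place in many profiles. This is the situation in copy-number studies, where the technology sets the number $n$ of positions and each new patient adds a profile. The practical question is then how large the number $p$ of profiles has to be.

Bleakley and Vert \cite{BV} proposed the group fused Lasso for this problem. Their main result \cite[Theorem 3]{BV} concerns one change-point and fixed $n$. With the weights $d_i=\sqrt{n/(i(n-i))}$, the first position selected is correct with probability tending to one as $p\to\infty$, wherever the change-point lies and whatever the noise level. If its position varies between profiles, the first position selected belongs to the support of its distribution \cite[Theorem 4]{BV}. These results give no sample size and do not cover the positions selected afterwards.

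The single change-point has also been studied by least squares \cite{Bai,BBM}, and Torgovitski \cite{Tor} extended the weights of \cite{BV} to dependent noise. With several change-points, the ordinary fused Lasso can fail already for $p=1$ \cite{QJ,RW}. Weights of adaptive Lasso type restore consistency \cite{QS,Song}, so consistency alone is not our aim. Pilliat, Carpentier and Verzelen \cite{PCV} obtained minimax conditions for detecting multiple change-points with arbitrary jump vectors. For a dense jump with signal-to-noise ratio $\rho_0\le1$ per profile, their guarantee gives the exact position once $p$ is of order $\rho_0^{-2}\log(n/\delta)$.

Here we determine the number of profiles needed for exact recovery, configuration by configuration, and show that a weighted group fused Lasso attains it. We assume orthogonal or independent Gaussian jump vectors. This includes the models of both theorems of \cite{BV} quoted above, and the model of their simulations with several change-points. If $\rho_i\le 1$ is the signal-to-noise ratio at position $i$, the number of profiles is, apart from the factor $\log(n/\delta)$, of order
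\[
\max_{i:\,\rho_i>0}\ \frac1{\rho_i^2}\ \min_{1\le \ell\le\min(i,n-i)}\Big(\frac1\ell+\sum_{|j-i|<\ell}\rho_j\Big).
\]
There is no condition on the number of change-points, their spacing or the ratios of their amplitudes. The best window $\ell$ may contain many other change-points. For this reason the method can succeed with about $\rho_0^{-3/2}$ profiles where least-squares segmentation needs $\rho_0^{-2}$.

The reweighting rule is not new. It is the iteration of Wipf and Nagarajan \cite{WN} for sparse Bayesian learning, applied to the increments of the profiles, and its first step turns out to use exactly the weights of \cite{BV}. Priors of this kind were used for jumps in \cite{Loe}. Orthogonality of the sources appears in the noiseless analysis of Wipf and Rao \cite{WR}. Khanna and Murthy \cite{KM} gave finite-sample guarantees for the global maximizer of a constrained likelihood, in terms of restricted isometry constants. The Gaussian model is also related to volatility estimation from noisy prices \cite{MS}. Our contribution is the analysis: an optimal bound at each position, valid for every approximate fixed point of the iteration, in a design whose neighbouring columns are almost collinear.

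Sections \ref{sec:not} and \ref{sec:form} set up the problem and define the weights, and Section \ref{sec:impl} shows how to compute them. Section \ref{sec:th} states the results. The proofs are in Annexes A--F.

\section{Notation}\label{sec:not}

Throughout, $n\ge3$, $\delta\in(0,1)$, and $I=[1,n-1]$; intervals of indices contain only integers. If $A$ has $p$ columns, $A_i$ is its $i$-th row. The norm $\|\cdot\|$ is Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. Vectors $f\in\RR^{n-1}$ are extended by $f_0=f_n=0$.

Let $D$ be the $(n-1)\times n$ difference matrix, $(DU)_i=U_{i+1}-U_i$, and let $L=DD^\top$. For $\mu\in\RR_+^{n-1}$ put
\[
L_\mu=L+\diag(\mu),\qquad R(\mu)=L_\mu^{-1},\qquad r_i(\mu)=R(\mu)_{i,i},
\]
\[
\|f\|_\mu^2=f^\top L_\mu f=\sum_{j=1}^n(f_j-f_{j-1})^2+\sum_{i\in I}\mu_if_i^2 .
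\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
1/r_i(\mu)=\min\{\|f\|_\mu^2: f_i=1\}.
\end{equation}
In particular
\begin{equation}\label{eq:rb}
\mu_i\le 1/r_i(\mu)\le 2+\mu_i,\qquad r_i(\mu)\le r_i(0)=i(n-i)/n\le n/4 .
\end{equation}

\section{Formulation}\label{sec:form}

\subsection{The weighted group fused Lasso}

The $p$ profiles are the columns of $Y\in\RR^{n\times p}$. Given $\lambda>0$ and weights $d_i>0$, the estimator of \cite{BV} is the solution $U$ of
\begin{equation}\label{eq:gfl}
\min_{U\in\RR^{n\times p}}\ \frac12\|Y-U\|^2+\lambda\sum_{i\in I}\frac{\|U_{i+1}-U_i\|}{d_i}.
\end{equation}
We measure its jumps by
\begin{equation}\label{eq:mu}
\mu_i=d_i\|U_{i+1}-U_i\|/\lambda .
\end{equation}
The optimality conditions say that $Y-U=D^\top Z$, where $\|Z_i\|\le\lambda/d_i$, and where $Z_i$ has norm $\lambda/d_i$ and the direction of $(DU)_i$ if $(DU)_i\neq0$. Thus $(DU)_i=\mu_iZ_i$, and applying $D$ gives
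\begin{equation}\label{eq:kkt}
Z=R(\mu)DY,\qquad \|Z_i\|^2\le\lambda^2d_i^{-2},\quad\text{with equality if }\mu_i>0 .
\end{equation}

\subsection{Balanced weights}

The weights of \cite{BV} are $d_i=r_i(0)^{-1/2}$. They standardize the rows of $Z$ when there is no jump. If the columns of $DY$ have covariance $\sigma^2L_\mu$ for a fixed $\mu$, the entries of the $i$-th row of $R(\mu)DY$ have variance $\sigma^2r_i(\mu)$. This suggests standardizing with $r_i(\mu)$.

We call the weights \emph{$\tau$-balanced}, for the given $Y$ and $\lambda$, if the vector $\mu$ that they produce through \eqref{eq:gfl} and \eqref{eq:mu} satisfies
\begin{equation}\label{eq:bal}
\Big|\frac{d_i^{-2}}{r_i(\mu)}-1\Big|\le\tau\qquad\text{for all }i\in I .
\end{equation}
The \emph{score} of position $i$ is the standardized fitted jump
\[
s_i=\frac{\mu_i\,r_i(\mu)}{1+\sqrt{r_i(\mu)}} .
\]

\section{Implementation}\label{sec:impl}

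Balanced weights are found by the following iteration, started at $\nu=0$.
\begin{enumerate}
\item Solve \eqref{eq:gfl} with $d_i=r_i(\nu)^{-1/2}$, and compute $\mu$ by \eqref{eq:mu}.
\item If \eqref{eq:bal} holds, stop. Otherwise set $\nu\leftarrow\mu$ and return to step 1.
\end{enumerate}
Each pass is one convex problem, for which the exact solver of \cite{BV} can be used. All the $r_i(\mu)$ are computed in $O(n)$ operations (Annex A). Let $\bar Y$ be $Y$ with its columns centered.

\begin{lemma}\label{lem:stop}
For all $Y$, $\lambda>0$ and $0<\tau\le1/2$, the iteration stops after at most $1+4\|\bar Y\|^2/(\lambda\tau)^2$ passes.
\end{lemma}

The proof, in Annex A, shows that the iteration decreases a non-convex function. The results below hold for all balanced weights, so it does not matter which stationary point of that function is approached.

\section{Theoretical analysis}\label{sec:th}

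Let $Y=M+W$, where the entries of $W$ are independent $N(0,\sigma^2)$. The jump vectors are the rows of $\Theta=DM$, and the first row of $M$ is arbitrary. A vector $\rho\in\RR_+^{n-1}$ records the signal-to-noise ratios, and $S=\{i:\rho_i>0\}$ is the set of change-points. We fix $\eps$ with
\begin{equation}\label{eq:eps}
\eps\ge\sqrt{\log(n/\delta)/p},
\end{equation}
equality being the default choice, and consider two models.
\begin{itemize}
\item[(A)] $\Theta$ is deterministic and $\rho_i=\|\Theta_i\|^2/(p\sigma^2)$. The jump vectors are orthogonal or, more generally, the Gram matrix of $(\Theta_i/\|\Theta_i\|)_{i\in S}$ is within $\eps$ of the identity in operator norm.
\item[(B)] The entries $\Theta_{i,j}$ are independent $N(0,\sigma^2\rho_i)$, and independent of $W$.
\end{itemize}

\subsection{Exact recovery of multiple change-points}

We first show that the fitted jumps estimate $\rho$ at every position.

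\begin{lemma}\label{lem:main}
There are absolute constants $c,C$ with the following property. Assume (A) or (B), and $\eps\le c$. With probability at least $1-\delta$, simultaneously for all $\lambda=\sigma\sqrt{\kappa p}$ with $|\kappa-1|\le c$, all $(\eps/\sqrt n)$-balanced weights and all $i\in I$,
\[
\tfrac12r_i(\rho)\le r_i(\mu)\le2r_i(\rho),\qquad
r_i(\mu)\,|\mu_i-\rho_i|\le C\Big(\eps\sqrt{r_i(\mu)}+\eps+|\kappa-1|\Big).
\]
If moreover $\kappa-1\ge Cn^{3/2}\eps$, then $\mu_i=0$ for all $i\notin S$.
\end{lemma}

This is proved in Annexes B and C. Define the difficulty of a change-point $i\in S$, and that of the whole configuration, by
\[
H_i=\frac{1+\rho_i}{\rho_i^2\,r_i(\rho)},\qquad H=\max_{i\in S}H_i .
\]
By \eqref{eq:rb}, $H_i\ge1$, and $H_i\le 6$ when $\rho_i\ge1$. We put $H=1$ if $S$ is empty. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,C_1,C_2$ with the following property. Assume (A) or (B), and $\eps^2\le c_1$. With probability at least $1-\delta$, the following holds for all $(\eps/\sqrt n)$-balanced weights.
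\begin{enumerate}
\item If $\lambda=\sigma\sqrt p$, then $\hat S=\{i:s_i>C_1\eps\}$ satisfies
\[
\{i\in S: H_i\eps^2\le c_1\}\subseteq\hat S\subseteq S .
\]
In particular, with the default $\eps$, we have $\hat S=S$ as soon as
\begin{equation}\label{eq:size}
p\ \ge\ c_1^{-1}H\log(n/\delta).
\end{equation}
\item If $\lambda^2=\sigma^2p\,(1+C_2n^{3/2}\eps)$ and $n^3H\eps^2\le c_1$, then no threshold is needed: the solution of \eqref{eq:gfl} jumps exactly at the positions in $S$.
\end{enumerate}
If $S\ne I$, both statements remain true when $\lambda$ is computed from $\hat\sigma^2=\min_i\|Y_{i+1}-Y_i\|^2/(2p)$ in place of $\sigma^2$.
\end{theorem}

The proof is in Annex D. We add some remarks.
\begin{itemize}
\item Change-points that are too weak to be found cause no false detection. If \eqref{eq:size} holds and $|S|$ is known, one can keep the $|S|$ largest scores and ignore $C_1$.

\item The difficulty can be read from the configuration. We show in Annex A that
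\begin{equation}\label{eq:window}
\frac{N_i}4\le\frac1{r_i(\rho)}\le2N_i,\qquad
N_i=\min_{1\le\ell\le\min(i,n-i)}\Big(\frac1\ell+\sum_{|j-i|<\ell}\rho_j\Big).
\end{equation}
For a single change-point $u$ with $\rho_u\le1$, $H$ is therefore of order $\rho_u^{-1}+\rho_u^{-2}/\min(u,n-u)$.

\item Let $n$ be fixed, $p\to\infty$ and $\delta=1/p$. If the non-zero $\rho_i$ stay away from zero, both parts give $S$ with probability tending to one, at all positions and noise levels. For $|S|=1$ this is the consistency property of \cite[Theorem 3]{BV}. In the model of \cite[Theorem 4]{BV}, each profile jumps once, at a random position. The rows of $\Theta$ then have disjoint supports, so (A) holds conditionally on $\Theta$. By the law of large numbers, $\rho_i$ has a positive limit at every position of positive probability. We thus recover the whole support of the distribution, where \cite{BV} obtain one of its points.

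\item Suppose that $\rho_i=\rho_0\le1$ on $S$, and that the change-points lie between $n/4$ and $3n/4$ and are at least $\Delta$ apart. Taking $\ell=\min(\lceil\sqrt{\Delta/\rho_0}\,\rceil,\lceil n/4\rceil)$ in \eqref{eq:window} gives
\begin{equation}\label{eq:three}
H\le C\Big(\frac1{\rho_0}+\frac1{\rho_0^{3/2}\Delta^{1/2}}+\frac1{n\rho_0^2}\Big).
\end{equation}
A window that stops at the neighbouring change-points would give only $C(\rho_0^{-1}+\rho_0^{-2}/\Delta)$.
\end{itemize}

\subsection{Optimality of the number of profiles}

The next theorem compares \eqref{eq:size} with arbitrary methods, and with the least-squares segmentation computed by dynamic programming.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Consider model (B) with any $\rho$, and any $u\in S$ with $\rho_u\le1$. Let $\rho'$ be obtained from $\rho$ by moving the mass $\rho_u$ from $u$ to an adjacent position $u'\in I$. Suppose that a method returns the set of change-points with probability at least $1-\delta$ under both $\rho$ and $\rho'$, whatever the first row of $M$. Then
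\[
p\ \ge\ \frac{H_u}{15}\log\frac1{4\delta}.
\]
Moreover, the difficulty of $\rho'$ is at most $9H$.
\item Assume (A) or (B), $p\ge4$ and $\Delta\ge2$. Let $u-\Delta$, $u$, $u+\Delta$ be consecutive elements of $S\cup\{0,n\}$. The probability that $S$ minimizes the residual sum of squares among all sets of $|S|$ change-points is at most
\[
\tfrac12+\rho_u\sqrt{p\Delta}+\sqrt{\rho_u}.
\]
\end{enumerate}
\end{theorem}

The proof is in Annex E. When all $\rho_i\le1$ and $\delta\le1/(6n)$, part 1 matches \eqref{eq:size} up to an absolute constant. This holds even against a method that is told $\sigma$, $\rho$ and $\rho'$.

To illustrate part 2, put a change-point at every second position between $n/4$ and $3n/4$, with $\rho_0=1/n$. By \eqref{eq:three}, our estimator is exact with probability $1-1/n$ from $O(n^{3/2}\log n)$ profiles. Least squares, given the true number of change-points, needs order $n^2$ profiles to be exact with probability $3/4$.

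\subsection{The case of arbitrary jump directions}

Balanced weights keep a weaker guarantee without any orthogonality, for instance when all jumps point in the same direction. Let $\Delta_u$ be the distance from $u\in S$ to the nearest other element of $S\cup\{0,n\}$.

\begin{theorem}\label{thm:any}
There are absolute constants $c,C$ with the following property. Let $\Theta$ be any deterministic matrix and $\rho_i=\|\Theta_i\|^2/(p\sigma^2)$. Let $\lambda=2\sigma\sqrt p$ and $p\ge Cn^4(n+\log(1/\delta))$. With probability at least $1-\delta$, all $(c/n^2)$-balanced weights satisfy
\[
\{u\in S:\Delta_u^2\rho_u\ge20n\}\subseteq\{i:U_{i+1}\ne U_i\}\subseteq S .
\]
\end{theorem}

The proof is in Annex F. We do not claim that this sample size is sharp.

\section{Conclusion}

The weights of \cite{BV} are the first step of an iteration. Once that iteration is balanced, the thresholded group fused Lasso recovers any number of shared change-points with orthogonal or independent Gaussian jumps. For weak Gaussian jumps, the number of profiles it needs is optimal at every configuration.

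The results concern balanced weights and make no claim about the fixed weights of \cite{BV} with several change-points. We have not optimized the constants or run experiments, and the bound of Lemma \ref{lem:stop} is probably far from tight. It would be useful to know whether logarithmically many passes suffice, and whether the optimal sample size can be reached without a threshold.

\section*{Annex A: Computational lemmas}

Fix $\mu\ge0$ and write $R=R(\mu)$, $r_i=r_i(\mu)$. Let $e_l=R_{l,l+1}$ for $l\in[1,n-2]$, let $e_0=e_{n-1}=0$, and put
\[
t_l=\frac1{2e_l+1},\qquad a_l=e_l(e_l+1)t_l=\frac{t_l^{-1}-t_l}4,\qquad m_i=\frac{t_{i-1}+t_i}2,\qquad \Gamma_{i,j}=\frac{R_{i,j}^2}{r_ir_j}.
\]
We write $\nabla g_l=g_{l+1}-g_l$. The next lemma rests on the classical product form of the inverse of a tridiagonal matrix, which is used in \cite{BV} for $\mu=0$.

\begin{lemma}\label{lem:green}
\begin{enumerate}
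\item $R_{i,j}=\varphi_i\psi_j$ for $i\le j$, where $\varphi$ is increasing and convex on $[0,n]$, $\psi$ is decreasing and convex, and $\varphi_0=\psi_n=0$.
\item For $i\in I$, both $e_{i-1}$ and $e_i$ lie between $r_i-1$ and $r_i$, and $(2+\mu_i)r_i=1+e_{i-1}+e_i$. For $l\in[1,n-2]$, $r_lr_{l+1}=e_l(e_l+1)$. In particular $a_l\le e_l\le n/4$ and $1/n\le m_i\le1$.
\item $\Gamma$ is positive definite, and its inverse $K$ is given by
\begin{equation}\label{eq:K}
(Kg)_i=m_ig_i+a_{i-1}\nabla g_{i-1}-a_i\nabla g_i,\qquad
f^\top Kg=\sum_la_l\nabla f_l\nabla g_l+\sum_im_if_ig_i .
\end{equation}
\item If $f_i=\sqrt{r_i}\,g_i$ for all $i$, then $g^\top Kg\le2\|f\|_\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ and $\psi$ solve $(2+\mu_j)f_j=f_{j-1}+f_{j+1}$, $j\in I$, with $\varphi_0=0<\varphi_1$ and $\psi_n=0<\psi_{n-1}$. They are computed in $O(n)$ operations and have the stated shape. The positive number $\varphi_{l+1}\psi_l-\varphi_l\psi_{l+1}$ does not depend on $l$, and we scale it to $1$. Multiplying by $L_\mu$ then verifies part 1.

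For $l\in[0,n-1]$ we have $e_l=\varphi_l\psi_{l+1}$ and $e_l+1=\varphi_{l+1}\psi_l$. Part 2 follows from these identities, monotonicity, $(L_\mu R)_{i,i}=1$ and \eqref{eq:rb}.

Now let $0\le x_l<1$ with $x_0=x_{n-1}=0$. The symmetric matrix with entries $\prod_{l=i}^{j-1}x_l$, $i\le j$, is the covariance of a Gaussian Markov chain. Its inverse has the quadratic form
\[
g_1^2+\sum_{l=1}^{n-2}\frac{(g_{l+1}-x_lg_l)^2}{1-x_l^2}
=\sum_l\frac{x_l}{1-x_l^2}(\nabla g_l)^2+\frac12\sum_i\Big(\frac{1-x_{i-1}}{1+x_{i-1}}+\frac{1-x_i}{1+x_i}\Big)g_i^2 .
\]
By parts 1 and 2, $\Gamma$ is such a matrix with $x_l=\gamma_l:=e_l/(e_l+1)$, which gives \eqref{eq:K}. The matrix $(R_{i,j}/\sqrt{r_ir_j})$ is such a matrix with $x_l=\sqrt{\gamma_l}$, and the quadratic form of its inverse at $g$ is $\|f\|^2_\mu$. Part 4 follows by comparing coefficients, since for $0\le x<1$
\[
\frac{x}{1-x^2}\ge\frac{x^2}{1-x^4},\qquad \frac{1-x}{1+x}\ge\frac12\cdot\frac{1-x^2}{1+x^2}. \qedhere
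\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:window}]
For the upper bound, take $f_j=(1-|j-i|/\ell)_+$ in \eqref{eq:var}. For the lower bound, let $f_i=1$, and let $\ell\le\min(i,n-i)$ be the distance from $i$ to the nearest $j\in[0,n]$ with $f_j\le1/2$. The squared increments of $f$ sum to at least $1/(4\ell)$, and $f_j>1/2$ whenever $|j-i|<\ell$. Hence $\|f\|_\rho^2\ge N_i/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
We quantify the majorization argument of \cite{WN}. Put $A=DY(DY)^\top/\lambda^2$ and $\Phi(\mu)=\tr(R(\mu)A)+\log\det L_\mu$. Consider a pass from $\nu$ to $\mu$. The function $x\mapsto\tr(R(x)A)+\sum_ir_i(\nu)x_i$ is convex on $\RR_+^{n-1}$, and its $i$-th partial derivative at $\mu$ is $d_i^{-2}-\|Z_i\|^2/\lambda^2$. By \eqref{eq:kkt}, $\mu$ minimizes it. Comparing its values at $\mu$ and $\nu$ gives
\[
\Phi(\nu)-\Phi(\mu)\ge\sum_k(\alpha_k-1-\log\alpha_k),
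\]
where the $\alpha_k>0$ are the eigenvalues of $R(\nu)L_\mu$.

If all $|\alpha_k-1|\le\tau$, then $(1-\tau)L_\nu\preceq L_\mu\preceq(1+\tau)L_\nu$, and \eqref{eq:bal} holds by \eqref{eq:var}. So every pass that does not stop decreases $\Phi$ by at least $\tau^2/4$. Finally $\Phi\ge\log\det L$, and $\Phi(0)-\log\det L=\|\bar Y\|^2/\lambda^2$ because $D^\top L^{-1}D$ is the centering projection.
\end{proof}

\section*{Annex B: A uniform deviation bound}

From now on we scale the data so that $\sigma=1$. Let
\[
\hat\Sigma=DY(DY)^\top/p,\qquad E=\hat\Sigma-L_\rho .
\]
Since $p$ may be much smaller than $n$, $E$ need not be small in all directions. We control it on a class $\mathcal F$. This class consists of the multiples of the coordinate vectors, and of all linear combinations of two consecutive columns of $R(\mu)$, for all $\mu\ge0$ such that
\begin{equation}\label{eq:adm}
\rho_j\le8\mu_j+32n\qquad\text{for all }j\in I .
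\end{equation}

\begin{lemma}\label{lem:dev}
Assume (A) or (B), and $\eps\le1$. With probability at least $1-\delta$,
\[
|f^\top Eg|\le C_0\,\eps\,\|f\|_\rho\|g\|_\rho\qquad\text{for all }f,g\in\mathcal F .
\]
\end{lemma}

We use two known results. For a bounded set $T=-T$, let $\rad(T)=\sup_{t\in T}\|t\|$ and $w(T)=\EE\sup_{t\in T}\langle z,t\rangle$, where $z$ is a standard Gaussian vector. Let $G$ be a standard Gaussian matrix with $p$ rows, and let $x>0$. The matrix deviation inequality \cite[Section 9.1]{Ver} states that, with probability at least $1-2\exp(-x^2)$,
\begin{equation}\label{eq:md}
\sup_{t\in T}\big|\|Gt\|-\sqrt p\,\|t\|\big|\le C\big(w(T)+x\rad(T)\big).
\end{equation}
Chevet's inequality \cite[Section 8.7]{Ver} and Gaussian concentration give, with probability at least $1-\exp(-x^2)$,
\begin{equation}\label{eq:chevet}
\sup_{t\in T,\,t'\in T'}\langle t',Gt\rangle\le C\big(w(T)\rad(T')+w(T')\rad(T)+x\rad(T)\rad(T')\big).
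\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
\emph{Step 1: monotone vectors.} We need a weighted form of the known fact that the monotone cone has logarithmic statistical dimension \cite{ALMT}. Given $\omega_1,\dots,\omega_N>0$, let
\[
\Psi=\sup\Big\{\sum_j\sqrt{\omega_j}f_jz_j:\ f_1\ge\dots\ge f_N\ge0,\ \sum_j\omega_jf_j^2\le1\Big\}.
\]
Put $\Omega_j=\omega_1+\dots+\omega_j$, and consider the non-empty blocks $B_k=\{j:2^{k-1}<\Omega_j\le2^k\}$, $k\in\mathbb Z$. There are $b\le2+\log_2(\Omega_N/\omega_1)$ of them. Let $j_k=\min B_k$, and let $\Lambda_k$ be the largest absolute partial sum of $(\sqrt{\omega_j}z_j)_{j\in B_k}$. Doob's inequality gives $\EE \Lambda_k^2\le4\cdot2^k$.

By Abel summation, $\sum_j\sqrt{\omega_j}f_jz_j\le\sum_kf_{j_k}\Lambda_k$. We also have $\sum_k2^kf_{j_k}^2\le4\sum_j\omega_jf_j^2$. Indeed, this inequality is linear in $(f_j^2)$, and it holds for indicators of initial intervals by summing a geometric series. Hence $\Psi^2\le4\sum_k2^{-k}\Lambda_k^2$, and $\EE\Psi\le4\sqrt b$.

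If $N\le n$ and $n^{-3}\le\omega_j\le64n^3$, then $b\le C\log n$. Since $\Psi$ is a $1$-Lipschitz function of $z$, Gaussian concentration shows that the maximum of $Cn$ such variables has expectation at most $C\sqrt{\log n}$.

\emph{Step 2: widths.} Let $T_1$ and $T_2$ be the sets of vectors $D^\top f$ and $(\sqrt{\rho_j}f_j)_j$, for $f\in\mathcal F$ with $\|f\|_\rho=1$. Both are symmetric and have radius at most $1$. We claim that
\begin{equation}\label{eq:width}
w(T_1)+w(T_2)\le C\sqrt{\log n}.
\end{equation}
Coordinate vectors contribute at most $2\max_j|z_j|$ to either supremum. Let $f$ be a combination of columns $l$ and $l+1$ of $R(\mu)$. By Lemma \ref{lem:green}, it is a multiple of $\varphi$ on $[0,l]$ and a multiple of $\psi$ on $[l+1,n]$. So $D^\top f$ has constant sign and monotone modulus on each of $[1,l]$, $\{l+1\}$ and $[l+2,n]$. Step 1 with unit weights, taken over all $l$ and both signs, bounds $w(T_1)$.

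For $T_2$, note that $\|f\|_\infty\le\sqrt n/2$ by \eqref{eq:var} and \eqref{eq:rb}. The indices $l$ and $l+1$ contribute at most $2\max_j|z_j|$. The other indices are of three kinds.
\begin{itemize}
\item If $\rho_j<n^{-3}$, then $\sqrt{\rho_j}|f_j|\le1/n$.
\item If $\rho_j>64n^3$, then $\mu_j\ge\rho_j/16$ by \eqref{eq:adm}. As $(2+\mu_j)f_j=f_{j-1}+f_{j+1}$, we get $\sqrt{\rho_j}|f_j|\le32\|f\|_\infty/\sqrt{\rho_j}\le2/n$.
\item On the remaining indices below $l$, and on those above $l+1$, $f$ has constant sign and monotone modulus. Step 1 applies with $\omega_j=\rho_j$.
\end{itemize}
The first two kinds contribute at most $(2/n)\sum_j|z_j|$. This proves \eqref{eq:width}.

\emph{Step 3: conclusion.} Take $x^2=\log(3/\delta)$. Let $T$ be symmetric, with radius at most $1$ and width at most $C\sqrt{\log n}$. Applying \eqref{eq:md} to $T+T$ and polarizing gives
\begin{equation}\label{eq:pol}
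\sup_{t,t'\in T}\big|\langle Gt,Gt'\rangle/p-\langle t,t'\rangle\big|\le C\eps .
\end{equation}
Under (B), $(DY)^\top f=G\,(D^\top f,\sqrt\rho f)$ for a standard Gaussian $p\times(2n-1)$ matrix $G$, where $\sqrt\rho f=(\sqrt{\rho_j}f_j)_j$. The lemma then follows from \eqref{eq:width} and \eqref{eq:pol}.

Under (A), write $\Theta=\sqrt p\,\diag(\sqrt\rho)V$, where the rows of $V$ are unit vectors on $S$ and zero elsewhere. Let $\|f\|_\rho=\|g\|_\rho=1$. Then $f^\top Eg$ is the sum of
\[
\langle W^\top D^\top f,W^\top D^\top g\rangle/p-f^\top Lg,\qquad (\sqrt\rho f)^\top(VV^\top-\mathrm{Id})(\sqrt\rho g),
\]
and two cross terms of the form $p^{-1/2}\langle V^\top\sqrt\rho f,W^\top D^\top g\rangle$. The first term has modulus at most $C\eps$ by \eqref{eq:pol}, and the second at most $\eps$ by assumption. The operator norm of $V$ is at most $\sqrt2$, so $w(V^\top T_2)\le\sqrt2\,w(T_2)$ by the Sudakov--Fernique inequality. Thus \eqref{eq:chevet}, applied to $T_1$ and $V^\top T_2$, bounds the cross terms by $C\eps$.
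\end{proof}

\section*{Annex C: Proof of Lemma \ref{lem:main}}

We work on the event of Lemma \ref{lem:dev}, and the rest of the argument is deterministic. Fix $\kappa$ and balanced weights, and use the notation of Annex A for the resulting $\mu$. Put $\bar\eps=\eps+|\kappa-1|$. It is at most $2c$, and $c$ is chosen small enough for the steps below.

\emph{Step 1: $\mu$ satisfies \eqref{eq:adm}.} By \eqref{eq:kkt} and \eqref{eq:bal}, $\|Z_j\|^2\le2pr_j$. Also $(DY)_j=(2+\mu_j)Z_j-Z_{j-1}-Z_{j+1}$, with $Z_0=Z_n=0$. Using \eqref{eq:rb},
\[
\hat\Sigma_{j,j}\le\big(\sqrt{2\mu_j}+\sqrt{8n}\big)^2\le4\mu_j+16n .
\]
Lemma \ref{lem:dev} for coordinate vectors gives $\hat\Sigma_{j,j}\ge\rho_j/2$, and \eqref{eq:adm} follows.

\emph{Step 2: a maximum principle.} Let $h^i$ be the $i$-th column of $R$ divided by $\sqrt{r_i}$. By Step 1, $h^i$ and $h^{l+1}\pm h^l$ belong to $\mathcal F$. We have $\|h^i\|_\mu=1$ and $\|Z_i\|^2=p\,r_i\,(h^i)^\top\hat\Sigma h^i$. Define
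\[
q_i=r_i(\mu_i-\rho_i),\qquad y_i=1-\|h^i\|_\rho^2,\qquad v_i=\frac{\kappa d_i^{-2}}{r_i}-(h^i)^\top\hat\Sigma h^i,
\]
\[
\xi_i=(h^i)^\top Eh^i-\kappa\Big(\frac{d_i^{-2}}{r_i}-1\Big).
\]
Our goal is to bound $q$. Note that $y_i=\sum_j(h^i_j)^2(\mu_j-\rho_j)=(\Gamma q)_i$. Together with \eqref{eq:kkt}, this gives
\begin{equation}\label{eq:obst}
q=Ky,\qquad y_i=v_i+\xi_i-(\kappa-1),\qquad v_i\ge0,\qquad v_i\mu_i=0 .
\end{equation}
From $v_i\ge0$ we get $(1-C_0\eps)\|h^i\|_\rho^2\le\kappa(1+\eps)$. Hence $\|h^i\|_\rho^2\le2$, $|\xi_i|\le C\eps$ and $y_i\ge-C\bar\eps$.

Let $i$ maximize $y$ over $I$. If $\mu_i>0$, then $v_i=0$ and $y_i\le C\bar\eps$. If $\mu_i=0$, then \eqref{eq:K} gives $m_iy_i\le(Ky)_i=q_i\le0$. Therefore
\[
\eta:=\max_i|y_i|\le C\bar\eps .
\]

\emph{Step 3: the norms $\|\cdot\|_\mu$ and $\|\cdot\|_\rho$ are equivalent.} We use an energy estimate of Caccioppoli type. The matrix $\Gamma\diag(|q|)$ has non-negative entries, and its $i$-th row sum is at most $\sum_j(h_j^i)^2(\mu_j+\rho_j)\le3$. Its eigenvalues are thus at most $3$, which means that $\diag(|q|)\preceq3K$.

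Let $g^\top Kg=1$. Products of vectors are taken entrywise below. Put
\[
X=\sum_la_l(\nabla y_l)^2\,\frac{g_l^2+g_{l+1}^2}2 .
\]
The Cauchy--Schwarz inequality gives $\sum_la_l|\nabla y_l|\,|\nabla(g^2)_l|\le2\sqrt X$. By \eqref{eq:K} and the product rule for $\nabla$,
\[
\sum_iq_iy_ig_i^2=(yg^2)^\top Ky=X+\sum_la_l\frac{y_l+y_{l+1}}2\nabla y_l\nabla(g^2)_l+\sum_im_iy_i^2g_i^2 .
\]
Hence $X\le3\eta+2\eta\sqrt X$, and so $X\le6\eta+4\eta^2$. It follows that
\[
\Big|\sum_iq_ig_i^2\Big|=|(g^2)^\top Ky|\le2\sqrt X+\eta\le C\sqrt{\bar\eps}.
\]
For $f_i=\sqrt{r_i}\,g_i$, the sum on the left equals $\|f\|_\mu^2-\|f\|_\rho^2$. By homogeneity and part 4 of Lemma \ref{lem:green}, we conclude for small $c$ that
\begin{equation}\label{eq:equiv}
\tfrac12\|f\|_\mu^2\le\|f\|_\rho^2\le\tfrac32\|f\|_\mu^2\qquad\text{for all }f .
\end{equation}
With \eqref{eq:var}, this proves the comparison of $r_i(\mu)$ and $r_i(\rho)$.

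\emph{Step 4: increments of the noise.} For $l\in[1,n-2]$ we have $(h^l)^\top L_\mu h^{l+1}=\sqrt{e_l/(e_l+1)}$, and therefore
\[
\|h^{l+1}-h^l\|_\mu\,\|h^{l+1}+h^l\|_\mu=2/\sqrt{e_l+1}.
\]
By Lemma \ref{lem:dev}, \eqref{eq:equiv} and \eqref{eq:bal},
\[
|\nabla\xi_l|\le\big|(h^{l+1}-h^l)^\top E(h^{l+1}+h^l)\big|+\frac{2\kappa\eps}{\sqrt n}\le\frac{3C_0\eps}{\sqrt{e_l+1}}+\frac{4\eps}{\sqrt n}.
\]
Since $a_l\le e_l\le n$, we obtain
\begin{equation}\label{eq:flux}
a_l|\nabla\xi_l|\le C\eps\sqrt{e_l}.
\end{equation}

\emph{Step 5: increments of $y$.} Let $J_l=a_l\nabla y_l$, so that $J_0=J_{n-1}=0$ and
\begin{equation}\label{eq:div}
q_i=m_iy_i+J_{i-1}-J_i .
\end{equation}
We claim that
\begin{equation}\label{eq:J}
|J_l|\le C(\eps\sqrt{e_l}+\bar\eps).
\end{equation}
Reversing the order of the positions changes the sign of $J$, so it suffices to bound $J_l$ from above.

Fix $l\in[1,n-2]$. Let $b$ be the first index after $l$ with $\mu_b>0$, and let $b=n$ if there is none. For $j\in[l,b-1]$ put $A_j=t_l+\dots+t_j$. We have $q_i\le0$ for $l<i<b$, so summing \eqref{eq:div} over $i\in[l+1,j]$ gives
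\begin{equation}\label{eq:prop}
J_l\le J_j+\eta A_j\qquad(l\le j\le b-1).
\end{equation}

Suppose first that $A_{b-1}\le2$. If $b=n$, then $J_{b-1}=0$. If $b<n$, then $v_b=0\le v_{b-1}$, so \eqref{eq:obst} and \eqref{eq:flux} give $J_{b-1}\le C\eps\sqrt{e_{b-1}}$. Moreover $e_{j+1}\le e_j+1$ by Lemma \ref{lem:green}, that is, $2e_{j+1}+1\le(2e_j+1)(1+2t_j)$. Hence $2e_{b-1}+1\le\exp(4)(2e_l+1)$. In both cases \eqref{eq:prop} with $j=b-1$ gives the required bound.

Suppose now that $A_{b-1}>2$, and let $j$ be the first index with $A_j\ge1$. As all $t_k\le1$, we have $A_j\le2$, and so $j\le b-2\le n-2$. By \eqref{eq:prop}, $J_k\ge J_l-2\eta$ for $k\in[l,j]$. If $J_l>2\eta$, then $1/a_k\ge4t_k$ yields
\[
2\eta\ge y_{j+1}-y_l=\sum_{k=l}^j\frac{J_k}{a_k}\ge4(J_l-2\eta).
\]
Thus $J_l\le3\eta$, and \eqref{eq:J} is proved.

\emph{Step 6: conclusion.} Since $e_{i-1},e_i\le r_i$, \eqref{eq:div} and \eqref{eq:J} give $|q_i|\le C(\eps\sqrt{r_i}+\bar\eps)$, which is the stated error bound.

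Finally, let $\kappa\ge1$, $i\notin S$ and $\mu_i>0$. Then $v_i=0$ and $v\ge0$, so $(Kv)_i\le0$. By \eqref{eq:obst}, \eqref{eq:flux} and $m_i\ge1/n$,
\[
0<q_i=(Kv)_i+(K\xi)_i-(\kappa-1)m_i\le C\eps\sqrt n-(\kappa-1)/n .
\]
This is impossible if $\kappa-1\ge Cn^{3/2}\eps$. \qed

\section*{Annex D: Proof of Theorem \ref{thm:main}}

We stay on the event of Lemma \ref{lem:dev}, on which the conclusions of Lemma \ref{lem:main} hold. There $|\hat\Sigma_{i,i}/(2+\rho_i)-1|\le C_0\eps$ for all $i$. So $|\hat\sigma^2-1|\le C_0\eps$ if $S\ne I$.

Put $s_i^*=\rho_ir_i(\mu)/(1+\sqrt{r_i(\mu)})$. Lemma \ref{lem:main} gives
\begin{equation}\label{eq:score}
|s_i-s_i^*|\le C(\eps+|\kappa-1|).
\end{equation}
For $i\notin S$ we have $s_i^*=0$. For $i\in S$, \eqref{eq:rb} gives $(1+\sqrt{r_i(\rho)})^2\le6(1+\rho_i)r_i(\rho)$. Since $r_i(\mu)\ge r_i(\rho)/2$ and $x/(1+\sqrt x)$ is increasing,
\begin{equation}\label{eq:signal}
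s_i^*\ge\frac12\cdot\frac{\rho_ir_i(\rho)}{1+\sqrt{r_i(\rho)}}\ge(24H_i)^{-1/2}.
\end{equation}

In part 1, $|\kappa-1|\le C_0\eps$ whether $\sigma$ or $\hat\sigma$ is used. Choose $C_1$ so that the right side of \eqref{eq:score} is at most $C_1\eps$. Then $\hat S\subseteq S$, and $i\in\hat S$ whenever $H_i\eps^2<1/(96C_1^2)$.

In part 2, $n^{3/2}\eps\le\sqrt{c_1}$ because $H\ge1$. Choose $C_2$ large and then $c_1$ small. With either $\sigma$ or $\hat\sigma$, we then have
\[
\tfrac12C_2n^{3/2}\eps\le\kappa-1\le2C_2n^{3/2}\eps\le c .
\]
The last assertion of Lemma \ref{lem:main} gives $\mu_i=0$ outside $S$. The right side of \eqref{eq:score} is at most $C(1+2C_2)\sqrt{c_1/H}$, which is less than $(24H)^{-1/2}$ for small $c_1$. By \eqref{eq:signal}, $s_i>0$ and hence $\mu_i>0$ on $S$. \qed

\section*{Annex E: Proof of Theorem \ref{thm:lower}}

\emph{Part 1.} The columns of $DY$ are independent, with law $N(0,L_\rho)$ or $N(0,L_{\rho'})$. From $f_u^2\le2f_{u'}^2+2(f_u-f_{u'})^2$ and $\rho_u\le1$ we get $L_\rho\preceq3L_{\rho'}$. In the same way $L_{\rho'}\preceq3L_\rho$.

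Let $x_k\ge-2/3$ be the eigenvalues of $R(\rho)(L_{\rho'}-L_\rho)$. Write $r=r_u(\rho)$, $r'=r_{u'}(\rho)$ and $e=R(\rho)_{u,u'}$. By Lemma \ref{lem:green} and $r\ge1/3$,
\[
\sum_kx_k^2=\rho_u^2(r^2+r'^2-2e^2)=\rho_u^2\big((r-r')^2+2e\big)\le\rho_u^2(1+2r)\le5\rho_u^2r\le10/H_u .
\]
Since $x_k-\log(1+x_k)\le x_k^2/(1+x_k)\le3x_k^2$, the Kullback--Leibler divergence between the two laws of $DY$ is
\[
\frac p2\sum_k\big(x_k-\log(1+x_k)\big)\le15p/H_u .
\]

To pass from $DY$ to $Y$, draw $M_1$ independently with $N(0,\beta^2)$ entries. The error probabilities remain at most $\delta$. Given $DY$, the entries of $Y_1$ are independent and Gaussian, with means that do not depend on $\beta$ and variances between $\beta^2$ and $\beta^2+1$. Their contribution to the divergence therefore vanishes as $\beta\to\infty$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. The supports of $\rho$ and $\rho'$ differ, so $2\delta\ge\frac12\exp(-15p/H_u)$, as claimed.

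For the last assertion, $r_i(\rho')\ge r_i(\rho)/3$ for all $i$, and $(1+x)/x^2$ is decreasing. This bounds the new difficulty of each $i\in S\setminus\{u\}$ by $3H_i$. If $u'\notin S$, then $r'\ge\max(1/2,r-1)\ge r/3$, so the difficulty of $u'$ is at most $9H_u$.

\emph{Part 2.} Replacing $u$ by $u+1$ changes the residual sum of squares by $\|P\|^2-\|Q\|^2$, where
\[
P=\sqrt{\frac\Delta{\Delta+1}}\Big(Y_{u+1}-\frac1\Delta\sum_{j=u-\Delta+1}^uY_j\Big),\qquad
Q=\sqrt{\frac{\Delta-1}\Delta}\Big(Y_{u+1}-\frac1{\Delta-1}\sum_{j=u+2}^{u+\Delta}Y_j\Big).
\]
Condition on $\Theta$, and put $\theta=\sqrt{\Delta/(\Delta+1)}\,\Theta_u$ and $\gamma=\sqrt{(\Delta-1)/(\Delta+1)}$. The vectors $G_\pm=P\pm Q$ are independent, with laws $N(\theta,2(1\pm\gamma)\mathrm{Id})$. If $S$ is a minimizer, then $\langle G_+,G_-\rangle\ge0$. Conditioning on $G_-$ and bounding the Gaussian density, this event has probability at most
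\[
\frac12+\frac12\,\EE\frac{|\langle\theta,G_-\rangle|}{\|G_-\|}.
\]
Let $\beta^2=2(1-\gamma)\ge1/\Delta$. The component of $G_-$ orthogonal to $\theta$ is independent of $\langle\theta,G_-\rangle$, and its squared norm has law $\beta^2\chi^2_{p-1}$. Since $\EE(1/\chi^2_{p-1})=1/(p-3)\le4/p$, the expectation above is at most $2(\|\theta\|^2+\beta\|\theta\|)/(\beta\sqrt p)$. Averaging over $\Theta$ with $\EE\|\theta\|^2\le p\rho_u$ gives the result. \qed

\section*{Annex F: Proof of Theorem \ref{thm:any}}

Let $B=\Theta\Theta^\top/p$, and now put $E=\hat\Sigma-L-B$. Apply \eqref{eq:md} to the unit ball of $\RR^n$, and \eqref{eq:chevet} to this ball and the unit ball of the row space of $\Theta$. With probability at least $1-\delta$,
\[
|f^\top Ef|\le C\sqrt{(n+\log(1/\delta))/p}\ f^\top(L+B)f\qquad\text{for all }f .
\]
By the assumption on $p$, the factor on the right is at most $c/n^2$.

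Define $h^i$, $v$ and $\xi$ as in Annex C, with $\kappa=4$ and the present $E$. For small $c$, $v_i\ge0$ implies $(h^i)^\top(L+B)h^i<5$. Hence $|\xi_i|\le9c/n^2$, and Lemma \ref{lem:green} gives $|(K\xi)_i|\le 9c(1+n)/n^2\le m_i/2$.

Let $z=R\Theta/\sqrt p$, with $z_0=z_n=0$, and $x_i=\|z_i\|^2/r_i=(h^i)^\top Bh^i<5$. Since $(h^i)^\top Lh^i=1-\sum_j\Gamma_{i,j}r_j\mu_j$, we have
\begin{equation}\label{eq:Kv}
(Kv)_i=3m_i+r_i\mu_i-(Kx)_i-(K\xi)_i .
\end{equation}

Let $i\notin S$, so that $z_{i-1}+z_{i+1}=(2+\mu_i)z_i$. Put $\alpha=t_{i-1}^{-1}+t_i^{-1}$, which equals $2(2+\mu_i)r_i$ by Lemma \ref{lem:green}. The same lemma and the Cauchy--Schwarz inequality give
\[
a_{i-1}x_{i-1}+a_ix_{i+1}=r_i\big(t_{i-1}\|z_{i-1}\|^2+t_i\|z_{i+1}\|^2\big)\ge\frac{r_i\|z_{i-1}+z_{i+1}\|^2}\alpha=\frac{\alpha x_i}4 .
\]
As $K_{i,i}=m_i+a_{i-1}+a_i=\alpha/4+m_i/2$, we get $(Kx)_i\le m_ix_i/2<5m_i/2$. By \eqref{eq:Kv}, $(Kv)_i>0$. Since $v\ge0$, this forces $v_i>0$, and so $\mu_i=0$.

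Now let $u\in S$ with $\mu_u=0$, and write $\Delta=\Delta_u$. Then $\mu$ vanishes strictly between $u-\Delta$ and $u+\Delta$. The equation $L_\mu z=\Theta/\sqrt p$ shows that $z$ is affine on $[u-\Delta,u]$ and on $[u,u+\Delta]$, and that
\[
2z_u-z_{u-\Delta}-z_{u+\Delta}=\Delta\,\Theta_u/\sqrt p .
\]
Since $\|z_j\|^2<5n/4$ for all $j$, we conclude that $\Delta^2\rho_u<20n$. \qed

\end{document}
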